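# Recovering Almost Every Social Network from Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find a social network when each agent votes with the majority of its neighbors' private preferences and only the votes are seen. Fish, Huang, and Reyzin introduced this model, showed that some networks cannot be recovered in it, and proposed a heuristic.

We show that almost every network can be recovered exactly in polynomial time. For Erdős–Rényi graphs this holds at every edge density from $(\frac12+\varepsilon)\frac{\ln n}{n}$ to $1-\varepsilon$, and the constant $\frac12$ is sharp. It also holds for an arbitrary network of maximum degree $n^{1/5-\varepsilon}$ once about $\ln n$ random edges per vertex have been flipped.

We also prove that recognizing squares of adjacency matrices is NP-complete, which those authors left open. Consequently, worst-case recovery is hard even for bounded-degree networks that are determined by their votes.

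## Introduction

Votes are often public, while the relationships that shape them are not. Building on Conitzer's treatment of voting on a known network [9], Fish, Huang, and Reyzin [11] asked when the network can be inferred from the votes. When hidden opinions sit on the edges, they showed that a covariance test finds it.

When hidden opinions sit on the agents, in their *common neighbor model*, their theorems were negative. All perfect matchings produce the same votes. Covariances depend only on the square of the adjacency matrix, and the complexity of undoing that square was unknown. This left open whether the votes of a typical network reveal it at all. We show that they do, and that the network can be found efficiently.

Other work on learning networks from opinions allows the learner to see the opinions that agents respond to. Du, Ha, and Solé-Pi [10] observe trajectories of the voter model, and Chistikov et al. [8] observe updates of threshold dynamics. The closest result with hidden inputs is by Arora et al. [3], who recover a sparse random layer of a threshold network from the pairs of units that share a parent. In a dense network every pair of agents shares a neighbor, so a different method is needed.

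Our method for dense networks compares the agreement of four voters with what their pairwise agreements would predict in a Gaussian model. The discrepancy carries enough information to count their common neighbors. Fourth moments are a classical tool for separating linear mixtures [12], and Chen et al. [7] use tensors to factor Gram matrices of tall sparse Boolean matrices. Here we see only one bit of each mixture, and the mixtures can be strongly correlated.

Once the neighborhoods are found, each must be assigned to its owner. This is NP-hard in general [1, 13]. Balister et al. [5] solve a similar problem for random matrices with independent entries, given their unordered rows and columns. They use iterated degree statistics, as we do, and they also find a threshold at $\frac{\ln n}{2n}$.

## Models and results

Let $G$ be an unknown simple graph on a known set $V$ of $n$ agents. Write $A$ for its adjacency matrix and $\Gamma(u)$ for the neighborhood of $u$. We use the unbiased case of the model in [11].

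**Definition (common neighbor model).** *In each round, every vertex $w$ draws a hidden independent uniform preference $z_w\in\{-1,1\}$. Vertex $u$ casts the vote $X_u=\operatorname{sgn}\sum_{w\in\Gamma(u)}z_w$, with ties broken by independent fair coins. Rounds are independent.*

If $u$ has even degree, we add its tie-breaking coin to its sum. This does not change its vote, so every vote is the sign of a sum of an odd number of fair *coins*.

To *recover* $G$ is to output its exact edge set. We write $\mathcal G(n,\rho)$ for the Erdős–Rényi graph and put $d=n\rho$. Throughout, $\varepsilon\in(0,1/10]$ is fixed, implied constants may depend on it, and $\tilde O$ hides powers of $\ln n$. Algorithms are given $\rho$ and any stated degree bound. "W.h.p." means with probability $1-o(1)$ over the graph, the votes, and the algorithm.

**Result 1.** *If $(\frac12+\varepsilon)\frac{\ln n}{n}\le\rho\le1-\varepsilon$, then $G\sim\mathcal G(n,\rho)$ can be recovered w.h.p. in polynomial time from $O(d^4\ln^5n)$ rounds. If $n^{-2}\ll\rho\le(\frac12-\varepsilon)\frac{\ln n}{n}$, no number of rounds suffices. (See **Observation 1** and **Theorems 5, 6, and 8**.)*

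The case $\rho=1/2$ says that all but a vanishing fraction of graphs can be recovered. Real networks have clusters and uneven degrees, and the next result allows both.

**Result 2.** *Start from any graph of maximum degree at most $n^{1/5-\varepsilon}$, and flip each pair independently with probability $(1+\varepsilon)\frac{\ln n}{n}$. W.h.p. the resulting graph can be recovered from its votes in polynomial time. (See **Theorem 5**.)*

**Definition.** *The squared adjacency matrix problem is to decide, given $B$, whether $B=A^2$ for the adjacency matrix $A$ of some simple graph.*

This problem was left open in [11], which proves hardness when each entry of $B$ is replaced by a set of allowed values. Azogagh et al. [4] met it in the study of graph privacy and suspected that it is NP-hard. It differs from the graph square root problem [17] and from factoring an adjacency matrix into two others [6].

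**Result 3.** *The squared adjacency matrix problem is NP-complete. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers every graph of maximum degree $8$ that is determined by its votes. (See **Theorem 12** and **Corollary 13**.)*

## Sparse networks

We begin by locating the matching obstruction of [11] in random graphs.

**Observation 1.** *If $n^2\rho\to\infty$ and $d\le(\frac12-\varepsilon)\ln n$, every algorithm recovers $G\sim\mathcal G(n,\rho)$ with probability $o(1)$.*

*Proof.* The number $N$ of isolated edges has mean $\binom n2\rho(1-\rho)^{2n-4}\to\infty$, and $\mathbb E N(N-1)\sim(\mathbb EN)^2$. Hence $N\to\infty$ in probability. Condition on the $2N$ endpoints and on the rest of the graph. The matching on these endpoints is uniform among $(2N-1)!!$ possibilities, all with the same vote distribution. □

### Recovering neighborhoods and their owners

The *two-step graph* $H$ joins two distinct vertices when they have a common neighbor in $G$. Let $H[u]$ consist of $u$ and its neighbors in $H$.

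**Lemma 2.** *Suppose $G$ has maximum degree at most $\Delta$. For $u\ne v$, the moment $\mathbb E X_uX_v$ is at least $1/(2\Delta)$ if $uv\in E(H)$, and is zero otherwise. Thus $O(\Delta^2\ln n)$ rounds determine $H$ w.h.p.*

*Proof.* Votes with no common coin are independent and have mean zero. If $w$ is a common neighbor, then $\mathbb E[X_u\mid z_w]=\iota_uz_w$, where $\iota_u=\binom{2k}{k}4^{-k}\ge(2\Delta)^{-1/2}$ and $k=\lfloor\deg(u)/2\rfloor$. Votes are increasing functions of the coins, so Harris's inequality gives $\mathbb E[X_uX_v\mid z_w]\ge\iota_u\iota_v$. The last claim follows from Hoeffding's inequality. □

As in [3], we look for neighborhoods by intersecting in $H$. Call distinct $r,s\in\Gamma(w)$ an *anchor* for $w$ if $H[r]\cap H[s]=\Gamma(w)$.

**Lemma 3.** *(a) If $r,s\in\Gamma(w)$ are at distance greater than $4$ in $G-w$, and $r$ has no common neighbor with $w$, then $r,s$ is an anchor for $w$.*

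*(b) Suppose every vertex of degree at least $2$ has an anchor. Then the neighborhoods of these vertices are exactly the sets $H[u]\cap H[v]$, for $uv\in E(H)$, that are cliques of $H$.*

*Proof.* (a) Clearly $\Gamma(w)\subseteq H[r]\cap H[s]$. Any other member $x$ of the intersection differs from $w$ and gives a walk $r,a,x,b,s$. Since $x\notin\Gamma(w)$, neither $a$ nor $b$ is $w$, which is a contradiction.

(b) An anchored neighborhood is a clique of the stated form. It is maximal, since any clique containing $r,s$ lies in $H[r]\cap H[s]$. Conversely, a clique $H[u]\cap H[v]$ contains $\Gamma(w)$ for a common neighbor $w$ of $u,v$, and so equals it. □

*Color refinement* starts with all vertices the same color. It repeatedly recolors each vertex by its old color together with the multiset of its neighbors' colors. It *separates* a graph if all final colors differ. In that case the neighborhoods are distinct.

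**Lemma 4.** *If color refinement separates $G$, then $G$ can be computed in polynomial time from the unlabeled family $\{\Gamma(w):w\in V\}$.*

*Proof.* Run color refinement on the incidence graph between vertices and sets, starting with one color for both sides. By induction, the vertex $w$ and the set $\Gamma(w)$ both receive the color of $w$ in $G$ at every step. The final colors therefore match each set to its owner. □

We use a theorem of Anastos, Kwan, and Moore [2, Theorem 1.2]: *for any graph $G_0$ and $(1+\varepsilon)\frac{\ln n}{n}\le\rho\le\frac12$, color refinement w.h.p. separates $G_0\triangle\mathcal G(n,\rho)$.* Taking $G_0$ complete shows that it also separates $\mathcal G(n,\rho)$ for $\frac12\le\rho\le1-\varepsilon$.

### An algorithm for perturbed networks

**Theorem 5.** *Let $G_0$ be any unknown graph of maximum degree at most $\Delta_0\le n^{1/5-\varepsilon}$, and let $(1+\varepsilon)\ln n\le d\le n^{1/5-\varepsilon}$. Let $G=G_0\triangle G_1$, where $G_1\sim\mathcal G(n,\rho)$. Then $G$ can be recovered w.h.p. in polynomial time from $O((\Delta_0+d)^2\ln n)$ rounds.*

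*Proof.* Put $\ell=\lceil1/\varepsilon\rceil$ and $D=11n^{1/5-\varepsilon}$. By binomial tail bounds, w.h.p. all degrees in $G_1$ lie between $2\ell$ and $10d$. By Lemmas 2–4 and [2], it suffices to find an anchor for every vertex.

Fix $w$. Condition on $G^+=(G_0\cup G_1)-w$ and on the degree of $w$ in $G_1$. We may assume that $G^+$ has maximum degree at most $D$ and that this degree of $w$ lies in $[2\ell,D]$.

Reveal the $G_1$-neighbors of $w$ in random order. Call one *close* if it is within distance $4$ in $G^+$ of an earlier one or of a $G_0$-neighbor of $w$, and *far* otherwise. Given the past, each is close with probability $O(D^5/n)=O(n^{-5\varepsilon})$. Except with probability $O(n^{-5})$, fewer than $\ell$ of the last $2\ell$ are close.

Consider these last $2\ell$ vertices. The far ones are neighbors of $w$ in $G$, and their pairwise distances in $G^+$ exceed $4$. A common neighbor of $w$ and a far vertex must be revealed later and must be close. Each close vertex is adjacent to at most one far vertex, and the far vertices are more numerous. So some far $r$ has no common neighbor with $w$. By Lemma 3(a), $r$ and any other far vertex form an anchor. A union bound over $w$ finishes the proof. □

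### An algorithm at the threshold

When $d<\ln n$, the graph may have leaves, whose neighborhoods leave no trace in $H$. We first recover the subgraph $G^\circ$ induced by the set $V^\circ$ of vertices of degree at least $2$.

**Theorem 6.** *If $(\frac12+\varepsilon)\ln n\le d\le2\ln n$, then $G\sim\mathcal G(n,\rho)$ can be recovered w.h.p. in polynomial time from $O(\ln^3n)$ rounds.*

Call a vertex *small* if its degree is below $10$, and *large* otherwise. Put $k=\lceil\ln^{3/4}n\rceil$. The following hold w.h.p.

- **(P1)** All degrees are at most $20\ln n$, and only $o(n)$ vertices are isolated.
- **(P2)** No two small vertices are within distance $2$, and no small vertex is on a cycle of length at most $6$.
- **(P3)** Every ball of radius $3k$ induces a graph with at most one cycle.

Indeed, a vertex is small with probability at most $n^{-1/2-\varepsilon+o(1)}$, even if a bounded number of other vertices are ignored. With a Chernoff bound this gives (P1). It also bounds the expected number of violations of (P2) by $n^{-2\varepsilon+o(1)}$. A violation of (P3) contains a connected subgraph with $s=O(k)$ vertices and $s+1$ edges. The expected number of these is at most $\sum_s\binom ns s^{s+2}\rho^{s+1}=n^{-1+o(1)}$.

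**Lemma 7.** *In this range, color refinement separates $G^\circ$ w.h.p.*

*Proof.* Fix $u\neq v$. Let $F$ be the set of vertices at distance exactly $k$ from $\{u,v\}$, and let $U$ be the set of vertices farther away. Let $U'$ consist of the vertices of $U$ that have a neighbor in $U$. Explore to depth $k$, expose the pairs inside $U$, and then expose all remaining pairs except those in $F\times U'$. For $y\in F$, the numbers $Z_y$ of neighbors in $U'$ are then independent $\mathrm{Bin}(|U'|,\rho)$ variables.

Count the walks of length $k$ ending at $y$ whose nonfinal vertices lie in $V^\circ$. Let $\omega(y)$ be the number that start at $u$ minus the number that start at $v$. The function $\omega$ is determined by the exposed pairs and vanishes on $U$.

Put $D(y)=|\Gamma(y)\cap V^\circ|$. For $y\in F$, every neighbor in $F\cup U'$ belongs to $V^\circ$, and the other neighbors have exposed degrees. So $D(y)=D_0(y)+Z_y$, where $D_0(y)$ is already determined. For $y\notin F\cup U$, the value $D(y)$ depends only on which of the variables $Z_{y'}$ are zero. If $u,v\in V^\circ$ receive the same final color in $G^\circ$, then

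$$\sum_y\omega(y)\,\mathbf 1[D(y)\ge t]=0\qquad\text{for all }t\ge2.\tag{1}$$

Call the exposed data *good* if $|U'|\ge n/2$ and there is a set $S\subseteq F$ of size at least $4^k$ on which $\omega\ne0$ and $D_0$ is constant. We claim that (P1)–(P3) and $u,v\in V^\circ$ imply goodness.

The bound on $|U'|$ follows from (P1). By (P2), after possibly exchanging $u$ and $v$, there is a large vertex $c$ with $\operatorname{dist}(u,c)\le1$ and $\operatorname{dist}(u,c)<\operatorname{dist}(v,c)$. Consider the ball of radius $3k$ about $c$. By (P2) and (P3), some large neighbor of $c$ roots a tree that is attached to the rest of the ball only by its edge to $c$ and contains neither $u$ nor $v$.

Each large vertex of this tree, other than those on the boundary of the ball, has at least $8$ large children. The tree therefore contains at least $8^{k-2}$ vertices at distance $k$ from $u$ and more than $k$ from $v$. These lie in $F$ and have $\omega\ne0$. Since $D_0\le20\ln n$, the pigeonhole principle gives $S$.

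Now fix good data and put $\lambda=|U'|\rho=\Theta(\ln n)$. For each integer $a\in(\lambda/2,\lambda/2+\sqrt\lambda]$, we have $\mathbb P(\lceil Z_y/2\rceil=a)=\Omega(\lambda^{-1/2})$. By a Chernoff bound, except with probability $o(n^{-2})$, each such value is taken by at least $2^k$ vertices of $S$.

Condition on all the values $\lceil Z_y/2\rceil$. The remaining randomness of each $Z_y$ affects at most one equation in (1), so the equations are independent events. For each $a$ above, the equation with $t=D_0|_S+2a$ contains at least $2^k$ independent indicators with nonzero weights and means $\frac12+o(1)$. By the Littlewood–Offord inequality in Rogozin's form [18], such a sum takes any given value with probability $O(2^{-k/2})$.

Thus (1) has probability $2^{-\Omega(k\sqrt{\ln n})}+o(n^{-2})=o(n^{-2})$. Take a union bound over $u,v$. □

*Proof of Theorem 6.* By (P2) and (P3), every $w\in V^\circ$ has an edge $wr$ that lies on no cycle of length at most $6$. Hence $w$ has an anchor, and no other vertex has the same neighborhood. Lemmas 2 and 3 give the family $\{\Gamma(w):w\in V^\circ\}$.

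By (P2), a vertex belongs to $V^\circ$ exactly when it lies in at least two of these sets. Intersecting the sets with $V^\circ$ gives the neighborhoods of $G^\circ$, so Lemmas 4 and 7 identify their owners. By (P2) again, every edge of $G$ has an endpoint in $V^\circ$, so all edges are now known. □

## Dense networks

In this section we complete the proof of Result 1.

**Theorem 8.** *If $n^{1/10}\le d\le(1-\varepsilon)n$, then $G\sim\mathcal G(n,\rho)$ can be recovered w.h.p. in polynomial time from $\lceil d^4\ln^5n\rceil$ rounds.*

We define a statistic of four votes, turn it into a tensor whose components are the centered neighborhoods, and then extract every component.

### The residual of four votes

For a vector $\mu=(\mu_{il})_{1\le i<l\le4}$, let $\Psi(\mu)=\mathbb E\prod_i\operatorname{sgn}Z_i$, where $Z$ is a centered Gaussian vector with correlations $\sin(\pi\mu_{il}/2)$. This is the fourth moment of Gaussian signs whose pair moments are $\mu$. It is smooth wherever that correlation matrix is positive definite. The *residual* of four votes is

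$$R=\mathbb E[X_1X_2X_3X_4]-\Psi\big((\mathbb EX_iX_l)_{i<l}\big).$$

For nonempty $S\subseteq[4]$, let $c_S$ be the number of coins used by every voter in $S$, and put $t_S=c_S/d$. Let $\Sigma(t)$ be the matrix with entries $t_{\{i,l\}}$. Let $\mathcal D\subset\mathbb R^{15}$ be the open convex set on which $\Sigma(t)$ is positive definite. Call the four voters *$\kappa$-regular* if each uses at most $2d$ coins, of which at least $\kappa d$ are used by none of the other three.

In a random graph, $t$ is close to the point $\tau=\tau(\rho)$ given by $\tau_S=\rho^{|S|-1}$. Write $\partial_S=\partial/\partial t_S$, and put

$$\alpha=-\frac{8}{\pi^2\sqrt{(1-\rho)^3(1+3\rho)}},\qquad\beta=\frac{3\rho}{2(1+2\rho)}.$$

**Lemma 9.** *There are smooth functions $h,h_2$ on $\mathcal D$ such that, for fixed $\kappa>0$ and uniformly over $\kappa$-regular voters,*

$$d^2R=d\,h(t)+h_2(t)+O\big(d^{-1}\ln^{O(1)}d\big).$$

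*Moreover, for $0\le\rho\le1-\varepsilon$:*

*(a) $\partial_{[4]}h(\tau)=\alpha$, and $\partial_Sh(\tau)=-\alpha\beta$ when $|S|=3$.*

*(b) $\partial_S\partial_{S'}h=0$ when $|S|,|S'|\ge3$.*

*(c) $\partial_S\partial_{S'}h(\tau)=O(\rho)$ when $S'=[4]\setminus S$.*

*Proof.* We derive an Edgeworth expansion for the product of $k\in\{2,4\}$ votes. Let $a_j\in\{0,1\}^k$ record which voters use coin $j$. Their sums $s_i$ have characteristic function $\varphi(\theta)=\prod_j\cos(a_j\cdot\theta)$. Define

$$\mathcal Of(y)=(-4)^{-k/2}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\,f(e_1y_1,\dots,e_ky_k),$$

so that $\mathcal O\varphi(\theta)=\mathbb E\prod_i\sin(s_i\theta_i)$. For an odd integer $s$, integrating the Dirichlet kernel gives $\operatorname{sgn}s=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin s\theta}{\sin\theta}\,d\theta$. Substituting $\theta=y/\sqrt d$, we get

$$\mathbb E\prod_iX_i=\pi^{-k}\int_{\|y\|_\infty\le\pi\sqrt d/2}\frac{\mathcal Of(y)}{y_1\cdots y_k}\,dy,\qquad f(y)=\varphi\Big(\frac y{\sqrt d}\Big)\prod_i\frac{y_i/\sqrt d}{\sin(y_i/\sqrt d)}.\tag{2}$$

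The private coins give $|f(y)|=O(e^{-\kappa\|y\|^2/2})$ on this box. For $\|y\|\le\ln d$, use $\ln\cos x=-x^2/2-x^4/12-x^6/45+O(x^8)$. Each $d^{-1}\sum_j(a_j\cdot y)^r$ is a polynomial in $(t,y)$. Hence, uniformly on the box,

$$f(y)=e^{-y^{\mathsf T}\Sigma y/2}\Big(1+\frac{P_1}d+\frac{P_2}{d^2}\Big)+O\big(d^{-3}\ln^{O(1)}d\big),$$

where $P_1,P_2$ are polynomials in $(t,y)$ and

$$P_1=\frac16\sum_iy_i^2-\frac1{12}\sum_{i_1,\dots,i_4}t_{\{i_1,\dots,i_4\}}\,y_{i_1}y_{i_2}y_{i_3}y_{i_4}.$$

For a polynomial $P$, let

$$I_t[P]=\pi^{-k}\int_{\mathbb R^k}\frac{\mathcal O\big(Pe^{-y^{\mathsf T}\Sigma y/2}\big)}{y_1\cdots y_k}\,dy.$$

The numerator is odd in each variable. So the integrand and its $t$-derivatives are bounded and rapidly decreasing, locally uniformly in $t$, and $I_t[P]$ is smooth.

The integrand in (2) is $O(d^2)$, because $|\sin s\theta/\sin\theta|\le|s|$. We may therefore discard the region where some $|y_i|<d^{-10}$. On the rest of the box, $\int\prod_i|y_i|^{-1}dy=O(\ln^kd)$. It follows that

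$$\mathbb E\prod_iX_i=I_t[1]+\frac{I_t[P_1]}d+\frac{I_t[P_2]}{d^2}+O\big(d^{-3}\ln^{O(1)}d\big).$$

By Dirichlet's integral, $I_t[1]$ is the corresponding moment of Gaussian signs with covariance $\Sigma$. Insert the six pair expansions into $\Psi$ and apply Taylor's theorem. The leading terms in $R$ cancel. This gives the stated expansion, where $h$ is $I_t[P_1]$ for $k=4$ minus a function of $\Sigma$ alone. Since $P_1$ is affine in $t$, part (b) follows.

For (a), put $\zeta=\pi^{-4}\int e^{-y^{\mathsf T}\Sigma y/2}dy=4/(\pi^2\sqrt{\det\Sigma})$. The coefficient of $t_{[4]}$ in $P_1$ is $-2y_1y_2y_3y_4$, so $\partial_{[4]}h(\tau)=-2\zeta=\alpha$. The coefficient of $t_{\{1,2,3\}}$ is $-y_1y_2y_3(y_1+y_2+y_3)$, so

$$\partial_{\{1,2,3\}}h=-\pi^{-4}\ \mathrm{p.v.}\!\int\frac{y_1+y_2+y_3}{y_4}\,e^{-y^{\mathsf T}\Sigma y/2}\,dy.$$

At $\tau$, the matrix $\Sigma$ has diagonal entries $1$ and other entries $\rho$. Under this Gaussian weight, each of $y_1,y_2,y_3$ has conditional mean $-\rho y_4/(1+2\rho)$ given $y_4$. The derivative is thus $2\beta\zeta=-\alpha\beta$.

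For (c), let $\mathcal L$ be the coordinate subspace in which $t_U=0$ unless $U\subseteq S$ or $U\subseteq S'$. Voters with $t\in\mathcal L$ form two independent groups, and then $R=0$. Indeed, both of its terms vanish for a $1+3$ split, and both equal the product of two pair moments for a $2+2$ split.

Assign arbitrary positive densities to the types of coins allowed within each group, subject to $t_{\{i\}}<2$, and let $d\to\infty$. This shows that $h=0$ on a relatively open subset of $\mathcal L$ whose closure contains $\tau(0)$. Hence $\partial_S\partial_{S'}h(\tau(0))=0$, and (c) follows by smoothness. □

### From residuals to a tensor

Split $V$ into fixed parts $V_1,\dots,V_4$ whose sizes differ by at most one. Let $\Pi_i$ subtract the mean from a vector in $\mathbb R^{V_i}$, and let $\Pi=\Pi_1\otimes\cdots\otimes\Pi_4$. For $j\in V$, define

$$x_j^i=\sigma^{-1}\,\Pi_i\mathbf 1_{\Gamma(j)\cap V_i},\qquad\sigma^2=d(1-\rho)/4.$$

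The entries of $x_j^i$ have absolute value at most $1/\sigma$. We view arrays on $V_1\times\cdots\times V_4$ as multilinear forms.

**Lemma 10.** *Under the hypotheses of Theorem 8, w.h.p. we can compute in polynomial time a tensor*

$$T=\sum_{j\in V}x_j^1\otimes x_j^2\otimes x_j^3\otimes x_j^4+\mathcal E$$

*such that the following hold for a constant $K=K(\varepsilon)$.*

- **(T1)** *$\|x_j^i\|=1+o(1)$, and $|\langle x_j^i,x_l^i\rangle|\le n^{-1/30}$ for $j\ne l$.*
- **(T2)** *$\sum_j\langle x_j^i,y\rangle^2\le K\|y\|^2$ for all $y$.*
- **(T3)** *$\|\mathcal E\|_F\le\sqrt{\ln n}$. Also, $\mathcal E$ is uniformly $o(n^{-1/2})$ whenever one argument is a coordinate vector and the other three are unit vectors.*

*Proof.* Let $\tilde A$ be $A$ with $\rho$ subtracted from every entry. We use the standard bound $\|\tilde A\|=O(\sqrt d)$, which holds w.h.p. when $d\ge\ln n$ [14, Theorem 5.2]. It gives (T2). Bernstein's inequality gives (T1), with inner products $\tilde O(d^{-1/2})$.

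For $(u_1,\dots,u_4)\in V_1\times\cdots\times V_4$, put $\delta_S=c_S-n\rho^{|S|}$. Apart from a possible tie-breaking coin, $c_S$ is $\mathrm{Bin}(n-|S|,\rho^{|S|})$. By Bernstein's inequality, w.h.p. every quadruple is $(\varepsilon^3/2)$-regular and satisfies

$$|\delta_S|=O\Big(\sqrt{n\rho^{|S|}\ln n}+\ln n\Big).\tag{3}$$

Let $\hat R$ be the residual computed from empirical moments, and put $Y=d^2\hat R/\alpha$ and $\eta=\ln^{-2}n$. Hoeffding's inequality gives $|\hat R-R|=O(\eta/d^2)$ for all quadruples w.h.p. Expand Lemma 9 about $\tau$, to second order in $h$ and zeroth order in $h_2$. By (3), the remainders are $\tilde O(d^{-1/2})$. Therefore

$$Y=c_{[4]}-\beta\sum_{|S|=3}c_S+F+W,\qquad W=\frac1d\sum_{S,S'}q_{SS'}\delta_S\delta_{S'}+O(\eta).\tag{4}$$

Here $F$ is an affine function of the $c_S$ with $|S|\le2$. All coefficients are the same for every quadruple. The $q_{SS'}$ are bounded, vanish when $|S|,|S'|\ge3$, and are $O(\rho)$ when $S,S'$ are complementary.

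The projection $\Pi$ annihilates any array that does not depend on all four indices. Also, $\sigma^{-4}\Pi c_{[4]}=\sum_jx_j^1\otimes\cdots\otimes x_j^4$. Let $Q$ be the part of the quadratic sum in $W$, including the factor $1/d$, with $S\cup S'=[4]$. Each of its terms has either $|S|+|S'|\ge5$ or a coefficient $O(\rho)$. By (3),

$$|Q|=O(\rho^{3/2}\ln n)+\tilde O(d^{-1/2}).$$

*Case 1: $\rho\le\ln^{-3/4}n$.* Here $Q=o(1)$ uniformly. Fix $o_i\in V_i$. Let $\nabla_i$ subtract from an array its value at $u_i=o_i$, and put $\nabla=\nabla_1\nabla_2\nabla_3\nabla_4$. Then $\nabla Y=\nabla c_{[4]}+o(1)$, so rounding recovers the integer array $\nabla c_{[4]}$. Since $\Pi\nabla=\Pi$, we obtain $T$ with $\mathcal E=0$.

*Case 2: $\rho>\ln^{-3/4}n$.* Take $T=\sigma^{-4}\Pi Y$, so that $\mathcal E=\sigma^{-4}\Pi W$. Over the random graph, $\mathbb E\delta_S^4=O(n^2\rho^{2|S|})$, and hence $\mathbb EQ^2=O(\rho^3)$. Thus

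$$\mathbb E\|Q\|_F^2=O(d^4/\rho)=o(d^4\ln n).$$

The $O(\eta)$ term has Frobenius norm $O(\eta n^2)=o(d^2)$. Markov's inequality now gives the first part of (T3).

For the second part, we claim that for every $u\in V_4$ and all mean-zero vectors $y_i$ of norm at most $1$,

$$|W(y_1,y_2,y_3,e_u)|=O(\eta n^{3/2}).\tag{5}$$

Entrywise errors of size $O(\eta)$ satisfy this bound. For the quadratic terms, put $\xi_U=\sum_j\prod_{i\in U}\tilde A_{u_ij}$. Then

$$\delta_S=\sum_{\emptyset\ne U\subseteq S}\rho^{|S|-|U|}\xi_U+O(1),$$

and so $\xi_U=\tilde O(\sqrt n)$ by (3) and induction on $|U|$. The $O(1)$ terms contribute $O(\eta)$ to $W$. It remains to bound $\xi_U\xi_{U'}/d$ with $|U|\le2$. Since the $y_i$ have mean zero, we may assume $U\cup U'\supseteq\{1,2,3\}$.

Some pair $\{a,b\}\subset\{1,2,3\}$ is contained in exactly one of $U,U'$. Indeed, if $U'$ contains such pairs then one of them is not contained in $U$, and otherwise we take $U$ itself.

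Fix the remaining index. The factor containing $a,b$ is a submatrix of $\tilde A\,\mathrm{diag}(g)\,\tilde A$ for some $g$ with $\|g\|_\infty\le1$, so it has operator norm $O(d)$. The other factor scales rows or columns by $\tilde O(\sqrt n)$. Summing over the remaining index costs a factor of at most $\sqrt n$. After division by $d$, the total is $\tilde O(n)$. This proves (5).

The same argument applies to each of the four positions. Finally, $\|\Pi_ie_u\|_1\le2$ and $\eta n^{3/2}/\sigma^4=O(\eta\rho^{-2}n^{-1/2})=o(n^{-1/2})$, which gives (T3). □

### Extracting every neighborhood

We isolate components by random Gaussian contractions, an idea used by Ma, Shi, and Steurer [16]. A final contraction makes each estimate accurate in every coordinate. Put $L=600(K+1)$.

**Algorithm 1** Extract components

> Repeat $\lceil n^{L^2+1}\rceil$ times:
> 1. Draw a standard Gaussian $g\in\mathbb R^{V_1\times V_2}$.
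> 2. Let $y_3,y_4$ be top unit singular vectors of the matrix $T(g,\cdot,\cdot)$.
> 3. Let $y_1,y_2$ be top unit singular vectors of $T(\cdot,\cdot,y_3,y_4)$.
> 4. If $|T(y_1,y_2,y_3,y_4)|\ge0.99$, output $(v_1,\dots,v_4)$, where $v_1=T(\cdot,y_2,y_3,y_4)$ and the other $v_i$ are defined likewise.

Say that an output *represents* $j$ if, for every $i$, the vector $v_i$ is within $0.1/\sigma$ of $x_j^i$ or of $-x_j^i$ in the maximum norm.

**Lemma 11.** *Assume (T1)–(T3). For large $n$, every output represents some vertex, and w.h.p. every vertex is represented.*

*Proof.* By (T3), $\mathcal E$ is $o(1)$ on any four unit vectors.

Consider an accepted quadruple and put $p_l^i=\langle x_l^i,y_i\rangle$. Let $\mathcal B$ be the set of $l$ with $\max_i|p_l^i|\ge1/\ln n$. By (T2), $|\mathcal B|\le4K\ln^2n$. By (T1) and Gershgorin's theorem,

$$\sum_{l\in\mathcal B}(p_l^i)^2\le1+o(1).\tag{6}$$

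By (T2) and Cauchy–Schwarz, the product of any three or four of $|p_l^1|,\dots,|p_l^4|$ sums to at most $K/\ln n$ over $l\notin\mathcal B$. So acceptance and (6) imply that $\max_{l\in\mathcal B}|p_l^1p_l^i|\ge0.99-o(1)$ for $i=2,3,4$. By (6), all three maxima occur at the same vertex $j$. Thus $|p_j^i|\ge0.99-o(1)$ and $\sum_{l\in\mathcal B\setminus\{j\}}(p_l^i)^2\le0.02$ for every $i$. Using (T3) and $\sigma\le\sqrt n$, we get

$$\big|v_1(u)-p_j^2p_j^3p_j^4\,x_j^1(u)\big|\le(0.02+o(1))/\sigma\qquad\text{for all }u\in V_1.$$

The same holds in the other positions. Since $0.99^3>0.97$, the output represents $j$.

Now fix $j$. Write $g=\lambda v+g'$, where $v$ is the normalization of $x_j^1\otimes x_j^2$ and $g'\perp v$. Then $\lambda$ is a standard Gaussian independent of $g'$. By (T1)–(T3), the matrix $T(v,\cdot,\cdot)$ is within $o(1)$ of $x_j^3(x_j^4)^{\mathsf T}$ in operator norm. Moreover,

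$$\|T(g',\cdot,\cdot)\|\le K\max_l|\langle g',x_l^1\otimes x_l^2\rangle|+\|\mathcal E(g',\cdot,\cdot)\|_F.$$

By Gaussian tails and Markov's inequality, this is at most $(2K+2)\sqrt{\ln n}$ with probability at least $1/2$. Independently, $\lambda\ge L\sqrt{\ln n}$ with probability at least $n^{-L^2}$.

When both events occur, $T(g,\cdot,\cdot)/\lambda$ is within $1/300+o(1)$ of $x_j^3(x_j^4)^{\mathsf T}$. Hence $|p_j^3p_j^4|\ge1-2/300-o(1)$, and so $|T(v,y_3,y_4)|>0.99$. The iteration is therefore accepted, and by the first part its output represents $j$. Each $j$ is missed with probability at most $e^{-n/2}$. □

*Proof of Theorem 8.* Apply Lemmas 10 and 11. The entries of $x_j^i$ take two values, $1/\sigma$ apart. Thresholding $v_i$ midway between its largest and smallest entries therefore splits $V_i$ exactly into $\Gamma(j)\cap V_i$ and its complement. If $\rho\notin[0.4,0.6]$, their sizes tell us which is which.

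Otherwise we know the vectors $y_i=s_ix_j^i$ exactly, with unknown signs $s_i$. Evaluate (4) on $y_1,y_2,y_3$ and the averaging vector $\mathbf 1/|V_4|$. By (5), the result is

$$s_1s_2s_3\,\sigma^3\sum_l\Big(\frac{|\Gamma(l)\cap V_4|}{|V_4|}-\beta\Big)\prod_{i=1}^3\langle x_l^i,x_j^i\rangle+O(\eta n^{3/2}).$$

By (T1) and (T2), this equals $s_1s_2s_3\,\sigma^3(\rho-\beta+o(1))$. In this range $\rho-\beta=\rho(4\rho-1)/(2+4\rho)\ge1/15$, so we learn $s_1s_2s_3$. The other three triple products are found in the same way, and together they determine all four signs.

We now have every neighborhood. Remove duplicates and apply Lemma 4 with [2].

All numerical steps need only inverse-polynomial accuracy. In particular, $\Psi$ is a four-dimensional Gaussian integral with a well-conditioned covariance matrix, and it can be evaluated on a grid of polynomial size. □

## Hardness of recovering $A$ from $A^2$

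We now show that worst-case recovery remains hard when the votes determine the graph. The link between neighborhoods and involutions goes back to Lalonde [13]. Our clause gadget follows Lubiw's idea [15] of encoding truth assignments as automorphisms.

**Theorem 12.** *The squared adjacency matrix problem is NP-complete, even when the diagonal entries are at most $8$ and the other entries are $0$ or $1$.*

*Proof.* Membership in NP is clear. We reduce from satisfiability of formulas whose clauses have at most three literals, on distinct variables. Replace each unit clause $(\ell)$ by $(\ell\vee y)\wedge(\ell\vee\neg y)$ for another existing variable $y$. Write every clause twice. Then give each occurrence of a variable its own copy, and link the copies by a cycle of implications.

These steps preserve the number of solutions. In the resulting formula $\phi$, every clause has two or three variables. Every variable occurs in exactly three clauses, at least two of which have size two.

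Build an edge-colored bipartite graph $\Lambda_0$ as follows, with addition modulo $2$. Its vertices are:

- $(x,b,e)$ for each variable $x$ and $b,e\in\{0,1\}$;
- $(C,a,e)$ for each clause $C$, each assignment $a$ to its variables, and $e\in\{0,1\}$.

The coordinate $e$ gives the side. Let $f_C$ be the assignment that falsifies $C$. The edges are:

- $(C,a,e)$ to $(x,a_x,1-e)$, with color $(C,x)$, for each variable $x$ of $C$;
- $(C,a,0)$ to $(C,a+f_C,1)$, with color $C$.

All degrees lie between $3$ and $8$. Call an automorphism *valid* if it is an involution, exchanges the sides, and maps no vertex to a neighbor.

A color-preserving involution that exchanges the sides preserves the vertex set of each clause and of each variable. It must therefore send $(x,b,e)$ to $(x,b+s_x,1-e)$ for some assignment $s$. This forces it to send $(C,a,e)$ to $(C,a+s|_C,1-e)$. Conversely, every $s$ defines such an automorphism. It maps a vertex to a neighbor exactly when $s|_C=f_C$ for some $C$. So the valid color-preserving automorphisms correspond bijectively to the solutions of $\phi$.

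Number the colors $1,2,\dots$, and replace each edge of color $i$ by a path of length $2i+1$. The resulting graph $\Lambda$ is bipartite, has girth at least $12$, and has degrees between $2$ and $8$. Its sides $V,V'$ have the same size $n$, because the automorphism with $s=0$ exchanges them.

An automorphism of $\Lambda$ permutes the vertices of degree at least $3$ and preserves the lengths of the paths between them. So it is the unique extension of a color-preserving automorphism of $\Lambda_0$. It reverses an edge exactly when the automorphism of $\Lambda_0$ does, since the paths have odd length. Hence the valid automorphisms of $\Lambda$ correspond bijectively to the solutions of $\phi$.

Let $M$ be the $V\times V'$ biadjacency matrix of $\Lambda$, and output $B=MM^{\mathsf T}$. Its entries are as stated. Let $H_B$ be the graph of its nonzero off-diagonal entries, and let $\Lambda(r)$ be the neighborhood of $r\in V'$. The $n$ sets $\Lambda(r)$ are edge-disjoint cliques of $H_B$, and each contains an edge. Since the girth exceeds $6$, every clique of $H_B$ lies in one of them.

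Suppose a graph $G$ on $V$ has two-step graph $H_B$, as it does whenever $A^2=B$. Its $n$ neighborhoods are cliques that cover all edges of $H_B$, and each covers edges of at most one $\Lambda(r)$. Thus there is a unique bijection $\pi:V\to V'$ with $\Gamma(w)=\Lambda(\pi(w))$. Extend $\pi$ to an involution of $V\cup V'$. The symmetry of $A$ says that $\pi$ is an automorphism, and the absence of loops says that it is valid.

Conversely, a valid $\pi$ defines a simple graph by the same formula. Its adjacency matrix is $M$ with the columns permuted, so $A^2=AA^{\mathsf T}=B$. The graphs with $A^2=B$ are therefore exactly the graphs with two-step graph $H_B$, and they correspond bijectively to the solutions of $\phi$. □

Say that $G$ is *determined by its votes* if no other graph on $V$ has the same vote distribution.

**Corollary 13.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm does either of the following with probability at least $2/3$ on every input:*

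*(a) recover a graph of maximum degree at most $8$ that is determined by its votes;*

*(b) find a maximum likelihood graph for a given sequence of votes.*

*Proof.* Valiant and Vazirani [19] showed that $\mathrm{NP}=\mathrm{RP}$ if formulas with exactly one solution can be solved in randomized polynomial time. Convert such a formula to clauses of size at most three, preserving the number of solutions, and apply the reduction above.

Exactly one graph $G$ has two-step graph $H_B$, so by Lemma 2 it is determined by its votes. We can sample these votes without knowing $G$, by placing the preferences on $V'$ and taking majorities in $\Lambda$. Recovering $G$ reveals the solution, which proves (a).

For (b), let $P$ and $P'$ be the vote distributions of $G$ and of another graph $G'$. Their two-step graphs differ, so Lemma 2 gives total variation distance at least $1/(4n)$. Hence $\sum_x\sqrt{P(x)P'(x)}\le e^{-1/(32n^2)}$.

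Draw $32n^4$ rounds from $G$. By Markov's inequality for the square root of the likelihood ratio, $G'$ is at least as likely as $G$ with probability at most $e^{-n^2}$. There are fewer than $2^{n^2/2}$ choices of $G'$. So w.h.p. $G$ is the unique maximum likelihood graph, and finding it reveals the solution. □

## Conclusion

Majority votes reveal almost every social network, although the preferences behind them are never seen. For random graphs, polynomial-time recovery begins at the threshold where isolated edges disappear and continues to any density bounded away from $1$. A small random perturbation also makes any sufficiently sparse network recoverable. In the worst case, recovery is hard even when the answer is unique.

We do not claim that our sample bounds are optimal, and the polynomial running time in Theorem 8 has a large exponent. Improving these bounds remains open, as does extending Theorem 5 to dense starting graphs.
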